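\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Not}{{\sf not}\,}

\title{\Large Lower Bounds for Recycling Computed Answers\\ in Goal Rewrite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and You proved that the answers computed by their rewrite systems for abduction can be recycled, and left open how to decide automatically what to recycle. We show how much can depend on that decision. We construct a logic program of size $O(n)$ in which, for every $1\le r\le n$, some query takes $O(rn)$ steps with $r$ rounds of recycling and at least $2^n$ steps with fewer rounds. This holds whatever answers are recycled and in whatever order goals are rewritten. The lower bound counts only literal rewritings, and for that measure it is optimal up to the constant in the exponent. The same construction shows that it is NP-hard to tell whether one recycled answer makes a query linear or no amount of recycling brings it below $2^n$ steps. Approximating the optimal cost is PSPACE-hard, even within a factor exponential in the program size. In contrast, suppose that no strongly connected component of the program contains both negation and a positive cycle. Then a round of recycled failures can be removed from a refutation at quadratic cost, provided goals are kept in disjunctive normal form and tested eagerly for consistency.
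\end{abstract}

\section{Introduction}

This paper starts from a simple question. Suppose that a proof procedure answers a query $p$ quickly, and that with this answer in hand it answers a second query $g$ quickly. Could it have answered $g$ quickly from the start? One expects so: wherever the answer for $p$ was used, repeat its derivation. More generally, when answers are recycled in several successive rounds, one expects that a round can be saved at the price of squaring the cost.

We show that this expectation fails, by an exponential margin, for the goal rewrite systems of Lin and You \cite{ly02,ly07}. Our main result (Theorem~\ref{main}) says more. Assign to each of $k$ queries any monotone NP condition on the set of queries already answered. Then there is a program in which each query is cheap when its condition holds, and cannot be answered without exponential work when it does not. Writing $N$ for the size of the program, we obtain two consequences.

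\begin{itemize}
\item The systems $R^0,R^1,R^2,\ldots$ of \cite{ly07}, each of which recycles answers computed in its predecessor, are exponentially separated. One program separates $\Omega(N)$ consecutive levels, each by $O(N^2)$ steps against $2^{\Omega(N)}$ (Corollary~\ref{hierarchy}). At the first level, a single recycled failure reduces $2^{\Omega(N)}$ steps to $O(N)$.
\item Lin and You propose, as future work, a system that analyses a program and chooses the best way to recycle. Unless P $=$ NP, no such system can produce computations in time polynomial in $N$ and the optimal length. Estimating that length within a factor $2^{\varepsilon N}$ is PSPACE-hard for some $\varepsilon>0$ (Corollary~\ref{auto}).
\end{itemize}

That reuse of answers can save work is well known. Dynamic programming gives exponential savings when the number of rounds grows with the input. Lin and You report large savings in experiments, and they have observed that recycling helps on special classes of programs without lowering the complexity in general. Tabling evaluates propositional queries under the well-founded semantics in polynomial time \cite{cw96}, and has been extended to abduction \cite{aps04}. Lemmas in model elimination and connection tableaux are studied in \cite{as92,lmg94}, and the proof complexity of tableaux for answer sets in \cite{gs06,jo08}. We know of no earlier bound on the value of one round, or one answer, in goal rewrite systems.

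Two results about resolution are close in spirit. Forbidding repetitions along a branch can lengthen proofs exponentially \cite{ajpu07}, and finding short proofs is NP-hard \cite{am20}. Our proofs use neither. Goal rewriting without recycling is tree-like, and tree-like resolution proofs can be found in quasi-polynomial time \cite{bp96}, so the hardness here needs a different source.

That source is the interaction of two loop rules. A positive loop fails and an even loop succeeds. When a failed derivation is repeated below another goal, an even loop may end a branch before the positive loop that refuted it is reached. Example~4.1 of the arXiv version of \cite{ly07} raises this possibility, and the main theorem there shows that it does no harm to correctness, using the fact that successful proofs can be rotated around their loops. We exploit the fact that failed derivations cannot be rotated cheaply.

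Section~\ref{semantics} fixes the semantics and Section~\ref{systems} recalls the rewrite systems. Section~\ref{lower} proves the main theorem, and Section~\ref{strategy} applies it to recycling strategies. Section~\ref{separated} treats programs in which the two kinds of loops cannot interact.

\section{Logic Program Semantics}
\label{semantics}

A \emph{program} is a finite set of propositional rules $a\leftarrow B$, where $a$ is an atom and the body $B$ is a list of atoms and default negations $\Not c$. We identify $\Not c$ with the literal $\neg c$, and write $\bar l$ for the complement of a literal $l$. The \emph{size} $N$ of a program is its number of atom occurrences.

The \emph{dependency graph} has an edge from the head of each rule to each atom in its body. The edge is negative if the atom occurs negated, and positive otherwise. A program is \emph{odd-loop free} if no cycle has an odd number of negative edges.

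For a set $I$ of atoms, delete the rules that contain some $\Not c$ with $c\in I$, erase the remaining default negations, and let $\Gamma(I)$ be the least model of the result. The \emph{partial stable models} \cite{prz90} are the sets $I\cup\{\neg a: a\notin\Gamma(I)\}$ with $I=\Gamma(\Gamma(I))$ and $I\subseteq\Gamma(I)$. We need two standard properties of these models.

\begin{itemize}
\item[(S1)] An atom is true iff one of its bodies is true, and false iff all its bodies are false.
\item[(S2)] If every rule with head in a set $U$ has a positive body atom in $U$, then all atoms of $U$ are false.
\end{itemize}

\section{Goal Rewrite Systems}
\label{systems}

We recall the systems of \cite{ly02,ly07}. Our programs have no abducibles, so the lower bounds also apply to the abductive extension of these systems.

\subsection{Rewrite rules}

A \emph{goal} is built with $\wedge$ and $\vee$ from literal occurrences, the constant $F$, and expressions $T(C)$, where the \emph{context} $C$ is a set of literals. We read $\wedge$ and $\vee$ as associative and commutative.

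Every occurrence carries a \emph{rewrite chain} $\gamma=l_1\cdot l_2\cdots l_v$, which lists its ancestors from the query $l_1$ down to the occurrence $l_v$ itself. We also write $\gamma$ for the set of these literals. The chain \emph{ends in a loop} if some earlier $l_i$ has the same atom as $l_v$. The loop is \emph{odd} if $l_i=\bar l_v$. If $l_i=l_v$, it is \emph{positive} when $l_i,\ldots,l_v$ are all atoms, \emph{negative} when they are all negative, and \emph{even} otherwise.

\medskip\noindent
{\bf Literal rewriting}, which we call \emph{unfolding}, applies to an occurrence whose chain $\gamma$ does not end in a loop. If $B_1,\ldots,B_v$ are the bodies of the rules for $a$, then
\[
a\ \to\ \bigvee_i\bigwedge_{l\in B_i} l,
\qquad\qquad
\neg a\ \to\ \bigwedge_i\bigvee_{l\in B_i}\bar l .
\]
An empty disjunction is $F$ and an empty conjunction is $T(\gamma)$. A new occurrence of a literal $l$ has the chain $\gamma\cdot l$.

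\medskip\noindent
{\bf Loop rules.} An occurrence whose chain $\gamma$ ends in a positive or odd loop is rewritten to $F$. If the loop is negative or even, the occurrence is rewritten to $T(\gamma)$.

\medskip\noindent
{\bf Simplification rules.}
\begin{gather*}
F\vee G\to G,\qquad F\wedge G\to F,\\
G\wedge(G_1\vee G_2)\to(G\wedge G_1)\vee(G\wedge G_2),\\
T(C_1)\wedge T(C_2)\to
\begin{cases}T(C_1\cup C_2)&\text{if $C_1\cup C_2$ is consistent,}\\ F&\text{otherwise.}\end{cases}
\end{gather*}

Rules may be applied in any order. The \emph{leftmost strategy} is the depth-first order of Prolog. It keeps conjuncts in the order written, simplifies whenever it can, and otherwise rewrites the leftmost literal occurrence.

\subsection{Computed rules and their cost}

A normal form is a goal $T(C_1)\vee\cdots\vee T(C_v)$, which is $F$ when $v=0$. Once a literal $l$ has been rewritten to this form, $l\to T(C_1)\vee\cdots\vee T(C_v)$ is its \emph{computed rule}.

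\medskip\noindent
{\bf Recycling rule.} In a system containing this computed rule, $l$ is no longer unfolded. An occurrence of $l$ whose chain $\gamma$ does not end in a loop is replaced by the disjunction of those $T(\gamma\cup C_i)$ whose contexts are consistent.

\begin{definition}
Let $R^0$ be the system without computed rules. A \emph{computation of $g$ with $r$ rounds of recycling} proceeds as follows. For $i=0,\ldots,r-1$, it rewrites to normal form in $R^i$ any number of literals that have no computed rule yet, and adds their computed rules to obtain $R^{i+1}$. Finally it rewrites $g$ to normal form in $R^r$. Its \emph{length} is the total number of steps. Its \emph{recycled answers} are the computed rules of $R^r$.
\end{definition}

Our short computations are measured by their length. Our lower bounds count only unfoldings, so they hold even if all other steps are free.

Two ceilings are worth noting. First, at most $2N$ rounds can be nonempty, as there are at most $2N$ literals. Second, every query can be answered in $R^0$ with at most $4^N$ unfoldings. To see this, do all unfoldings before any simplification. Consider the multigraph with edges $a\to l$ and $\neg a\to\bar l$ for each body literal $l$ of each rule for $a$. It has at most $2N$ edges. The unfolded occurrences correspond to distinct simple paths from the query, and such a path is determined by its set of edges.

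\subsection{Previous results}

\begin{theorem}[Lin and You \cite{ly02,ly07}]
\label{sound}
Let a literal $g$ be rewritten in some $R^i$ to $T(C_1)\vee\cdots\vee T(C_v)$. Then each $C_j$ contains $g$ and is included in a partial stable model. Conversely, each partial stable model containing $g$ includes some $C_j$.
\end{theorem}

We use only one consequence: a literal that belongs to no partial stable model has normal form $F$ in every $R^i$.

\section{Lower Bounds for Rewrite Systems with Computed Rules}
\label{lower}

An example shows the mechanism behind all our bounds.

\begin{example}
The \emph{ladder} consists of the rules
\begin{equation}
\label{ladder}
q_{i-1}\leftarrow q_i.\qquad q_i\leftarrow a_i^b.\qquad a_i^b\leftarrow q_{i-1}.
\qquad(1\le i\le n,\ b\in\{0,1\})
\end{equation}
There is one way to climb from $q_0$ to $q_n$, and there are $2^n$ ways to descend. Add the rules
\[
q_n\leftarrow g.\qquad g\leftarrow\Not z,\,q_n.\qquad z\leftarrow\Not q_0.
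\]
The query $q_0$ fails in $O(n)$ steps. While we climb, each attempt to descend closes a positive loop $q_{i-1}\cdot q_i\cdot a_i^b\cdot q_{i-1}$. At the top, $g$ fails by the positive loop $q_n\cdot g\cdot q_n$. With the computed rule $q_0\to F$ we then have
\[
g\to\neg z\wedge q_n\to q_0\wedge q_n\to F\wedge q_n\to F.
\]
Now try to repeat the derivation for $q_0$ in place of recycling it. The climb ends in the even loop $g\cdot\neg z\cdot q_0\cdots q_n\cdot g$, so the conjunct $\neg z$ succeeds. We must therefore refute the conjunct $q_n$, and this means trying all $2^n$ descents. \qed
\end{example}

\subsection{Witnesses}

To handle every order of rewriting at once we use an adversary argument, as is usual for tree-like proofs (see, e.g., \cite{pi00}).

An \emph{option} of an atom $a$ is the set of literals in one of its bodies. An option of $\neg a$ is obtained by choosing one literal from each body for $a$ and taking complements. Let $W$ be a set of chains, and let $\gamma\in W$ be a chain that does not end in a loop. We call $\gamma$ \emph{open} in $W$ if its last literal has no option $B$ such that $\gamma\cdot l\in W$ for all $l\in B$.

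\begin{definition}
A \emph{witness} for $g$ in $R^i$ is a pair $(W,M)$. Here $M$ is a consistent set of literals, and $W$ is a set of chains over $M$ that contains the one-element chain $g$. We require:
\begin{itemize}
\item[(W1)] no chain in $W$ ends in a positive loop;
\item[(W2)] every computed rule of $R^i$ for a literal of $M$ has a context included in $M$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{witness}
If $(W,M)$ is a witness for $g$ in $R^i$, then every rewrite sequence from $g$ to $F$ in $R^i$ unfolds an occurrence whose chain is open in $W$.
\end{lemma}

\begin{proof}
Call an occurrence true if its chain is in $W$, call $T(C)$ true if $C\subseteq M$, and call $F$ false. Evaluate $\wedge$ and $\vee$ as usual. The initial goal is true and the final goal is false. Goals are monotone formulas, so some step replaces a true subformula by a false one.

This is not a simplification step, because two subsets of $M$ have a consistent union that is again included in $M$. It is not a loop step: a loop in $W$ is not odd, since $M$ is consistent, and not positive, by (W1), so it yields the true goal $T(\gamma)$. It is not a recycling step: by (W2), the result has a disjunct $T(\gamma\cup C)$ with $\gamma\cup C\subseteq M$. So the step unfolds an occurrence with a chain in $W$. If that chain were not open, the result would be true.
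\end{proof}

\subsection{Programs with prescribed dependencies}

\begin{definition}
A \emph{specification} $\Phi$ consists of a quantifier prefix $Q_1Y_1\cdots Q_mY_m$ and CNF formulas $\varphi_1,\ldots,\varphi_k$ over $X_1,\ldots,X_k,Y_1,\ldots,Y_m$, in which the variables $X_h$ occur only positively. Its size $|\Phi|$ is the total number of variables, clauses and literal occurrences. A set $A\subseteq\{1,\ldots,k\}$ \emph{enables} $j$ if $Q_1Y_1\cdots Q_mY_m\,\varphi_j$ is true when exactly the $X_h$ with $h\in A$ are true.
\end{definition}

A superset of an enabling set is enabling. Existential prefixes already express every monotone NP condition on $A$ in polynomial size. One guesses a subset $Z$ of $A$, using clauses $\neg Z_h\vee X_h$, and encodes the verification for $Z$ by the Cook--Levin theorem.

For $n\ge1$, the program $P(\Phi,n)$ consists of the ladder (\ref{ladder}) and the rules below, where $b\in\{0,1\}$, $1\le j\le k$ and $1\le t\le m$.
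\begin{align}
&q_0\leftarrow e,\,d_0.\qquad e\leftarrow\Not f.\qquad f\leftarrow\Not e. \label{exit}\\
&d_i\leftarrow c_i^b.\qquad c_i^b\leftarrow d_{i+1}. &&(i \text{ modulo } n+1) \label{ring}\\
&p_j\leftarrow\Not e,\,s_0,\,q_n.\qquad x_j\leftarrow\Not p_j. \label{target}\\
&s_{t-1}\leftarrow y_t^0,\,y_t^1. &&(\text{if } Q_t=\exists) \label{ex}\\
&s_{t-1}\leftarrow y_t^0.\qquad s_{t-1}\leftarrow y_t^1. &&(\text{if } Q_t=\forall) \label{all}\\
&y_t^b\leftarrow s_t,\,q_n.\qquad s_m\leftarrow\Not z.\qquad z\leftarrow\Not q_0. \label{sel}\\
&q_n\leftarrow p_j,\,K^*. &&(K\text{ a clause of }\varphi_j) \label{clause}
\end{align}
The list $K^*$ contains $\Not x_h$ for each $X_h$ in $K$, the atom $y_t^0$ for each $Y_t$ in $K$, and the atom $y_t^1$ for each $\neg Y_t$ in $K$. The program has size $N=O(n+|\Phi|)$.

The queries of interest are the $p_j$. Rules (\ref{ex})--(\ref{sel}) record an assignment on the rewrite chain, and rules (\ref{clause}) test it by revisiting the chain. This device is borrowed from the hardness proof for the game of Geography \cite{sch78}. The \emph{ring} (\ref{ring}) is expensive wherever it is entered, which makes the auxiliary literals too expensive to recycle. The $p_j$ avoid the ring because they assume $\Not e$.

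Let $H$ be the set of auxiliary literals: all $q_i$, $a_i^b$, $d_i$, $c_i^b$, $s_t$ and $y_t^b$, including $q_0$ and $s_0$, together with $\neg z$.

\begin{lemma}
\label{false}
$P(\Phi,n)$ is odd-loop free. No partial stable model contains a literal of $H$, an atom $p_j$, or a literal $\neg x_j$. Hence all of these have normal form $F$ in every $R^i$.
\end{lemma}

\begin{proof}
The only cycle through $e$ or $f$ has two negative edges. On any other cycle, each negative edge enters or leaves one of $z,x_1,\ldots,x_k$. These atoms are pairwise nonadjacent and all their edges are negative, so the negative edges of the cycle come in pairs.

Let $U$ contain all atoms except $e,f,z,s_m$ and the $x_j$. Every rule with head in $U$ has a positive body atom in $U$, so the atoms of $U$ are false by (S2). By (S1), $z$ and the $x_j$ are true and $s_m$ is false. Now apply Theorem~\ref{sound}.
\end{proof}

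\subsection{The cost of rewriting with and without an answer}

\begin{theorem}
\label{main}
Let $\Phi$ be a specification with $u$ universal quantifiers, and let $N$ be the size of $P(\Phi,n)$.
\begin{itemize}
\item[(a)] Suppose that $A$ enables $j$ and that the computed rules are $p_h\to F$ for $h\in A$. Then $p_j$ can be rewritten to $F$ in $O(2^uN)$ steps. If $m=0$, the leftmost strategy takes $O(N)$ steps.
\item[(b)] Consider any computation with fewer than $2^n$ unfoldings. Let $A_i$ be the set of those $h$ for which $R^i$ has a computed rule for $p_h$ or for $\neg x_h$. If the computation rewrites $p_j$ or $\neg x_j$ to normal form in $R^i$, then $A_i$ enables $j$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Upper bound.} We may assume $j\notin A$. Begin with
\[
p_j\to\neg e\wedge s_0\wedge q_n\to^* T(C_0)\wedge s_0\wedge q_n,
\qquad C_0=\{p_j,\neg e,f\}.
\]
Fix a winning strategy of the existential player for the true quantified formula. For $t=1,\ldots,m$, unfold $s_{t-1}$ in each disjunct. If $Q_t=\exists$, unfold only the conjunct $y_t^b$ chosen by the strategy. If $Q_t=\forall$, distribute, and unfold $y_t^0$ in one disjunct and $y_t^1$ in the other. Finally unfold $s_m$ and $\neg z$.

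After $O(2^u(m+1))$ steps there are $2^u$ disjuncts. Each contains $T(C_0)$ and an occurrence of $q_0$ with a chain
\begin{equation}
\label{chain}
p_j\cdot s_0\cdot y_1^{\beta_1}\cdot s_1\cdots y_m^{\beta_m}\cdot s_m\cdot\neg z\cdot q_0,
\end{equation}
where $A$ and $\beta\in\{0,1\}^m$ together satisfy $\varphi_j$. It suffices to rewrite each disjunct to $F$ in $O(N)$ steps.

Unfold $q_0$ to $q_1\vee(e\wedge d_0)$ and climb from $q_1$ to $q_n$. Every alternative $a_i^b$ unfolds to $q_{i-1}$ and fails by a positive loop. The remaining alternatives at $q_n$ are the bodies $p_h,K^*$ of rules (\ref{clause}). Each has a conjunct that fails in a bounded number of steps. Indeed, if $h=j$ then $K$ is satisfied, so one of the following cases applies.
\begin{itemize}
\item $h\ne j$. Then $p_h$ is not on the chain. Either it is recycled to $F$, or unfolding it produces the positive loop $q_n\cdot p_h\cdot q_n$.
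\item $h=j$ and $K$ contains some $X_{h'}$ with $h'\in A$. Then $h'\neq j$, and $\neg x_{h'}\to p_{h'}\to F$.
\item $h=j$ and $K$ contains a literal over $Y_t$ that $\beta$ makes true. Then $K^*$ contains $y_t^{1-\beta_t}$, which is not on the chain. Unfolding it produces the positive loop $q_n\cdot y_t^{1-\beta_t}\cdot q_n$.
\end{itemize}
So $q_1$ fails in $O(N)$ steps, leaving $e\wedge d_0$. Now $e\to\neg f\to e\to T(C_1)$ with $e\in C_1$. Since $T(C_0)\wedge T(C_1)\to F$, the disjunct fails.

For $m=0$ the leftmost strategy makes the same climb, and spends $O(N)$ steps on distribution. It meets the conflict between $e$ and $\neg e$ before touching $d_0$. In a body of (\ref{clause}) it may treat other conjuncts before the failing one. Each of these is some $p_h$ or $\neg x_h$, and is reduced to $F$ or to a single $T(C)$ in a bounded number of steps, because $s_0$ and $q_n$ are already on its chain. Thus every disjunct fails before the last conjunct $q_n$ of the query's own body is reached, and the total is $O(N)$.

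\medskip\noindent
\emph{Lower bound.} Say that a chain \emph{spells} $w\in\{0,1\}^n$ if it ends with
\[
q_n\cdot a_n^{w_n}\cdot q_{n-1}\cdots a_1^{w_1}\cdot q_0
\]
or, for some $v$, with
\[
d_v\cdot c_v^{w_1}\cdot d_{v+1}\cdot c_{v+1}^{w_2}\cdots d_{v+n-1}\cdot c_{v+n-1}^{w_n}.
\]
A chain spells at most one word. So we can fix a word $w$ that is spelled by the chain of no occurrence unfolded in the entire computation. Lemma~\ref{witness} gives:
\begin{quote}
$(*)$ If $g$ has a witness in $R^i$ all of whose open chains spell $w$, then the computation does not rewrite $g$ to $F$ in $R^i$.
\end{quote}

\emph{Step 1: the literals over $e$ and $f$.} Any computed rule for $e$ or $\neg f$ has right-hand side $T(\{e,\neg f\})$. Any computed rule for $\neg e$ or $f$ has right-hand side $T(\{\neg e,f\})$. This follows from (\ref{exit}) by induction on the rounds, since unfolding and recycling the partner literal give the same context.

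\smallskip
\emph{Step 2: no literal of $H$ receives a computed rule.} Otherwise, take the least $i$ such that some $g\in H$ is rewritten to normal form in $R^i$. Then $R^i$ has no computed rule for $H$. By Step~1, $M=H\cup\{e,\neg f\}$ satisfies (W2).

Grow $W$ from $g$ by extending each chain with all literals of one option, stopping at loops:
\begin{itemize}
\item at $q_v$ with $v\ge1$ take $\{a_v^0\}$, and at $q_0$ take $\{e,d_0\}$;
\item at $s_{t-1}$ with $Q_t=\forall$ take $\{y_t^0\}$;
\item from the first atom $d_v$ on a chain, follow the ring according to $w$, and stop when $w$ has been spelled;
\item at every other literal take its only option.
\end{itemize}
Outside the ring and $\{e,\neg f\}$, these choices move strictly forward in the order
\[
s_0,\ y_1^b,\ s_1,\ \ldots,\ s_m,\ \neg z,\ q_n,\ a_n^b,\ q_{n-1},\ \ldots,\ q_0.
\]
The ring has $n+1$ positions, so no ring atom is repeated, even when $g$ is some $c_v^b$. Hence the only loop in $W$ is the even loop $e\cdot\neg f\cdot e$. Thus $(W,M)$ is a witness whose open chains spell $w$. By $(*)$, the normal form of $g$ is not $F$, contrary to Lemma~\ref{false}.

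\smallskip
\emph{Step 3: the queries.} We prove (b) by induction on $i$. Let $g\in\{p_j,\neg x_j\}$ be rewritten to normal form in $R^i$. If $j\in A_i$, then an earlier set $A_{i'}\subseteq A_i$ enables $j$, and we are done. Suppose, then, that $j\notin A_i$ and that $A_i$ does not enable $j$. Fix a winning strategy of the universal player, and put
\[
M=H\cup\{\neg e,f\}\cup\{p_h,\neg x_h: h\notin A_i\}.
\]
This set is consistent. By Step~2 and the definition of $A_i$, only $\neg e$ and $f$ among its members can have computed rules. So (W2) holds by Step~1.

Grow $W$ from $g$, again stopping at loops:
\begin{itemize}
\item At $s_{t-1}$ with $Q_t=\forall$ take $\{y_t^b\}$, where $b$ is the strategy's reply to the values recorded on the chain.
\item From an occurrence of $q_n$ with no $\neg z$ on its chain, descend the ladder according to $w$ and stop at $q_0$.
\item From the occurrence of $q_0$ directly below $\neg z$, climb to $q_n$. The chain at $q_0$ has the form (\ref{chain}), preceded by $\neg x_j$ if $g=\neg x_j$. Since $\beta$ follows the universal strategy, $A_i$ and $\beta$ falsify some clause $K$ of $\varphi_j$. At $q_n$ take the body $p_j,K^*$.
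\item At every other literal take its only option.
\end{itemize}

We check that $W$ stays inside $M$ and has no positive loop. Each $\neg e$ leads to the even loop $\neg e\cdot f\cdot\neg e$. A descent contains no loop, since no ladder atom precedes it on its chain, and it ends by spelling $w$. A climb contains no loop for the same reason. It remains to examine the body $p_j,K^*$.

The atom $p_j$ closes a loop through $\neg z$, which is even. As $K$ is false, every $y$-atom of $K^*$ is some $y_t^{\beta_t}$, and it too closes an even loop through $\neg z$. Every other literal of $K^*$ is some $\neg x_h$ with $h\notin A_i$. If it equals $g$, it closes an even loop. Otherwise its child is $p_h$. For $h=j$ this child closes an even loop through $\neg z$. For $h\ne j$ it has the children $\neg e$, $s_0$ and $q_n$. The first was treated above, the second closes an even loop through $\neg z$, and the third closes the even loop $q_n\cdot\neg x_h\cdot p_h\cdot q_n$.

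So $(W,M)$ is a witness, and its open chains are the completed descents. By $(*)$, the normal form of $g$ is not $F$. This contradicts Lemma~\ref{false}.
\end{proof}

The lower bound survives the obvious improvements to simplification. We may discard a subsumed answer, by $T(C)\vee T(C')\to T(C)$ for $C\subseteq C'$. We may also use an \emph{eager consistency test}, which fails a conjunction of occurrences and expressions $T(C)$ as soon as their chains and contexts contain complementary literals. These rules only delete disjuncts, so they preserve soundness. They also preserve truth in the proof of Lemma~\ref{witness}.

\begin{corollary}
\label{hierarchy}
For every $n\ge1$ there is an odd-loop free program of size $O(n)$, with atoms $p_1,\ldots,p_{n+1}$, such that for every $1\le r\le n$:
\begin{itemize}
\item[(a)] $p_{r+1}$ has a computation of length $O(rn)$ with $r$ rounds, which recycles one failure per round and uses the leftmost strategy;
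\item[(b)] every computation of $p_{r+1}$ with fewer than $r$ rounds has at least $2^n$ unfoldings.
\end{itemize}
\end{corollary}

\begin{proof}
Take $m=0$ and $k=n+1$. Let $\varphi_1$ have no clauses and let $\varphi_{j+1}=X_j$. For (a), compute $p_1,\ldots,p_{r+1}$ in this order. For (b), consider a computation with fewer than $2^n$ unfoldings. Theorem~\ref{main}(b) gives $A_i\subseteq\{1,\ldots,i\}$ by induction on $i$. So $A_i$ does not enable $r+1$ when $i<r$.
\end{proof}

By the two ceilings in Section~\ref{systems}, both the number of levels and the exponent in the number of unfoldings are optimal up to constant factors.

\section{Finding a Recycling Strategy}
\label{strategy}

The strategy of \cite{ly07} computes $l'$ before $l$ when $l$ depends on $l'$ but not conversely. It gives no advice inside a strongly connected component, and all the queries of Corollary~\ref{hierarchy} lie in one component. We now show that the general problem is intractable. Part (c) below shows that, when the number of stored answers is limited, choosing them is hard even if the order of rewriting is fixed.

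\begin{theorem}
\label{hard}
Consider inputs consisting of a number $n$ in unary, an odd-loop free program of size $O(n)$, and an atom $g$ that is false in all its partial stable models. Call a computation \emph{long} if it has at least $2^n$ unfoldings.
\begin{itemize}
\item[(a)] It is NP-hard to distinguish the case where $g$ has a computation of length $O(n)$ without recycling from the case where all its computations are long.
\item[(b)] Suppose it is promised that all computations of $g$ without recycling are long. It is NP-hard to distinguish the case where $g$ has a computation of length $O(n)$ with one recycled answer from the case where all its computations are long. With length $2^{n/2}$ in place of $O(n)$, this is PSPACE-hard.
\item[(c)] Fix $\lambda\ge1$, and let a budget $1\le\kappa\le n$ be part of the input. It is NP-hard to distinguish the case where the leftmost strategy computes $g$ in $O(\kappa n)$ steps, with one round and at most $\kappa$ recycled answers, from the case where all computations with at most $\lambda\kappa$ recycled answers are long.
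\end{itemize}
\end{theorem}

\begin{proof}
In each part we apply Theorem~\ref{main} and Lemma~\ref{false} to $P(\Phi,n)$, with $n=4|\Phi|$ and $g=p_k$.

(a) Given a CNF formula $\psi(Y)$, take $k=1$, $\varphi_1=\psi$, and an existential prefix. If $\psi$ is satisfiable, the empty set enables $1$. If not, no set does.

(b) Given a quantified formula with CNF matrix $\psi(Y)$, use its prefix. Take $k=2$, let $\varphi_1$ have no clauses, and let $\varphi_2=X_1\wedge\psi$. The empty set does not enable $2$, so the promise holds. If the formula is false, no set enables $2$. If it is true, we compute $p_1$ and then $p_2$ in $O(2^un)$ steps. For an existential prefix this is $O(n)$. In general $u\le n/4$, so the length is at most $2^{n/2}$ for large $n$.

(c) For each constant $\lambda$, it is NP-hard to distinguish set systems that have a hitting set of size at most $\kappa$ from those that have none of size at most $\lambda\kappa$. This is the dual form of the hardness of set cover \cite{bglr93}. Let the elements be $1,\ldots,k-1$. Take $m=0$, let $\varphi_h$ have no clauses for $h<k$, and give $\varphi_k$ the clause $\bigvee_{h\in S}X_h$ for each set $S$ of the system. Then $A$ enables $k$ iff it meets every $S$. Given a hitting set $A$, we compute the $p_h$ with $h\in A$ in $R^0$, and then $p_k$ in $R^1$. Conversely, a computation with $r$ rounds that is not long yields the hitting set $A_r\setminus\{k\}$, whose size is at most the number of recycled answers.
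\end{proof}

\begin{corollary}
\label{auto}
Let $\mathrm{opt}(P,g)$ be the least length of a computation of $g$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm writes out a computation of $g$ in time polynomial in $N+\mathrm{opt}(P,g)$. For some $\varepsilon>0$, approximating $\mathrm{opt}(P,g)$ within a factor $2^{\varepsilon N}$ is PSPACE-hard.
\end{corollary}

\begin{proof}
Run such an algorithm with a polynomial clock on the instances of Theorem~\ref{hard}(a). It finishes in the first case. For large $n$ it cannot finish in the second, since its output has at least $2^n$ steps. The second claim follows from the gap of $2^{n/2}$ in Theorem~\ref{hard}(b), as $N=O(n)$.
\end{proof}

\section{Recycling in Separated Programs}
\label{separated}

Our programs have positive cycles and negation in the same component. We show that, for failures computed one disjunct at a time with the eager consistency test, an exponential gap between rounds requires this.

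\begin{definition}
A program is \emph{separated} if no strongly connected component of its dependency graph contains both a negative edge and a cycle of positive edges.
\end{definition}

Stratified programs are separated, and so are programs without positive cycles.

As in \cite{ly07}, we represent a disjunct by a \emph{d-tree}. This is a tree of chains, obtained from the query by repeatedly \emph{expanding} a chain that is not yet expanded and does not end in a loop. To expand $\gamma$, choose an option $B$ of its last literal and add the children $\gamma\cdot l$ for $l\in B$. Let $L$ be a set of literals whose failures are recycled. A d-tree \emph{fails from $L$} if it contains a positive loop, two complementary literals, or a literal of $L$.

A \emph{refutation of $g$ from $L$} is a finite tree of d-trees whose root is the unexpanded query $g$. A node that fails from $L$ is a leaf. Every other node selects a chain that can be expanded, and has one child for each option, hence none if there is no option. The \emph{size} of the refutation is its number of nodes.

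The gap of Corollary~\ref{hierarchy} persists in this model. Its short rewrite sequences give refutations of size $O(n)$. Lemma~\ref{witness} also holds, because following the options of a witness never leads to a failing d-tree.

\begin{theorem}
\label{simulation}
Let the program be separated, let $L\subseteq L'$, and let $\tau\ge1$. Suppose that $g$ has a refutation of size $\sigma$ from $L'$, and that each literal of $L'\setminus L$ has a refutation of size at most $\tau$ from $L$. Then $g$ has a refutation of size at most $\sigma\tau$ from $L$.
\end{theorem}

\begin{proof}
For a chain $\delta$, let $\delta^\circ$ be its shortest prefix with the same last literal. A \emph{folding} of a d-tree $E$ into a d-tree $D$ is a map $\mu$ from the chains of $E$ to those of $D$ that preserves last literals and has the following property. If $\pi$ is expanded in $E$ with option $B$, then $\mu(\pi)^\circ$ is expanded in $D$ with $B$, and $\mu(\pi\cdot l)=\mu(\pi)^\circ\cdot l$ for all $l\in B$.

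We first claim that if $E$ folds into $D$ and $E$ fails from $L$, then so does $D$. Suppose that $D$ does not fail. All literals of $E$ occur in $D$, so $E$ must contain a positive loop $l_0\cdot l_1\cdots l_v$ with $l_v=l_0$. Let $\pi_0,\ldots,\pi_v$ be the corresponding chains. The atoms $l_i$ lie in a component with a positive cycle, and hence with no negative edge.

Suppose some $\mu(\pi_i)$ ends in a loop. That loop traces a cycle through $l_i$ in the dependency graph, so it uses only positive edges. Signs along a chain change only at negative edges, so the loop is positive. This is impossible, as $D$ does not fail. Hence no $\mu(\pi_i)$ ends in a loop, and $\mu(\pi_i)^\circ=\mu(\pi_i)$ for all $i$. But then $\mu(\pi_v)=\mu(\pi_0)\cdot l_1\cdots l_v$ does end in a loop. This proves the claim.

Next, let $E$ be a node of a refutation from $L$, and let $\mu$ fold $E$ into $D$. We show by induction on the subtree at $E$ that $D$ can be refuted from $L$ with no more nodes than that subtree has. If $D$ fails, one node suffices. Otherwise $E$ does not fail, so it selects a chain $\pi$. Since $D$ is consistent, $\delta=\mu(\pi)^\circ$ does not end in a loop. If $\delta$ is already expanded in $D$, then the child of $E$ for the same option folds into $D$, and the induction hypothesis applies. If not, select $\delta$. For each option, the child of $E$ folds into the corresponding child of $D$, and the induction hypothesis applies to each pair.

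Finally, take the refutation of $g$ from $L'$. Consider a leaf $D$ that fails from $L'$ but not from $L$. It contains some $p\in L'\setminus L$, so the root of the refutation of $p$ folds into $D$. We can therefore replace this leaf by a tree with at most $\tau$ nodes. Doing so at every such leaf gives at most $\sigma\tau$ nodes.
\end{proof}

Thus, on a separated program, $r$ rounds of refutations of size at most $\sigma$ followed by one more can be replaced by a single refutation of size at most $\sigma^{r+1}$ without recycling. The product in Theorem~\ref{simulation} is tight up to a constant factor. This is seen on the rules $g\leftarrow g_i$ and $g_i\leftarrow p$ for $i\le\sigma$, and $p\leftarrow o_i$ for $i\le\tau$.

\section{Concluding remarks and future work}

Recycling failures leaves the normal forms of a goal rewrite system unchanged \cite{ly07}. We have shown that a single recycled failure can nevertheless change the cost from linear to exponential, that an exponential saving can recur in each of linearly many rounds, and that finding the best computation is intractable.

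These are bounds on the rewrite systems, and they depend on the rule that a loop literal is never unfolded. The queries themselves are false in the well-founded model, so tabling decides them in polynomial time. To escape the bounds, one must change the calculus, for example by testing for unfounded sets. A better schedule of recycling is not enough.

Two questions remain open. One is whether Theorem~\ref{simulation} extends to successful answers when subsumed contexts are discarded. The other is whether the hierarchy survives when answers to conjunctions of literals may be recycled as well.

\end{document}
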